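# Quantum Learning with Tilted Losses at Every Tilt: Exact Thresholds and Optimal Copy Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum tilted empirical risk minimization (QTERM) asks for the best of $m$ projector-valued hypotheses on $n$ non-identical quantum states, under a loss with tilt $\gamma$. Qiu, Pira and Rebentrost solved it to accuracy $\varepsilon$ for $|\gamma|<\varepsilon$ and left larger tilts open. We treat all tilts. First, we determine how many copies of each state are necessary and sufficient at fixed confidence, jointly in $n,m,\gamma,\varepsilon$, up to universal constant factors in the copy count and the accuracy. Second, we find the exact limiting accuracy attainable with $k$ copies of each state. It equals $|\gamma|/16+O(|\gamma|^3)$ for one copy, and for large tilts it has a phase transition at $k=|\gamma|/2$. In the original single-copy regime, our algorithm needs the optimal $O(\varepsilon^{-2}\log 2m)$ samples. Third, we construct an explicit measurement that selects the best of $m$ noncommuting, nonlinear statistics of a product state at the classical rate.

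## I. Introduction

What can be learned under a loss function depends on how much of that loss the data reveal. A classical learner can evaluate its loss on each training example. For quantum data, the loss of an example is a measurement probability, and one copy of the state yields only one random outcome. Moreover, different hypotheses may call for incompatible measurements.

Tilted empirical risk minimization (TERM) replaces the average loss by an exponential average, with a parameter $\gamma$ that sets the weight of extreme examples [1]. Qiu, Pira and Rebentrost introduced its quantum version, QTERM [2]. Their main theorem requires $|\gamma|<\varepsilon$. In that range the tilted and ordinary risks differ by less than $\varepsilon/8$, so the effect of the tilt is below the accuracy of the guarantee. They pose larger tilts as an open problem.

Here we resolve that problem. We show that single copies support tilts up to about $16\varepsilon$. Beyond that threshold repeated inputs are unavoidable, and we determine how many repetitions are needed.

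### A. Related Work on Quantum Learning Theory

Fanizza, Quek and Rosati [3] developed untilted risk minimization on non-identical states from the threshold search of Bădescu and O'Donnell [4]. This method, also used in Ref. [2], costs a factor $\log^2m$. Chen, O'Donnell, Pelecanos and Wright [5, Theorem A.2] obtained the optimal $\log m$ dependence for selecting the largest expectation value from identical copies. The rate in that linear case is theirs. Shadow tomography is now possible with $O(\varepsilon^{-2}\log m\log(m/\delta))$ copies [6, 7]. Applied to each input separately, it solves QTERM with $O(\varepsilon^{-2}\log m\log(mn))$ copies per input. Our bound is at most $O(\varepsilon^{-2}\log(mn))$ at every tilt, and is much smaller at moderate tilts.

Ref. [8] analyzes classical TERM, where losses are observed exactly. Ref. [9] studies $\gamma^{-1}\log\operatorname{Tr}(e^{\gamma O}\rho)$. There the argument of the logarithm is linear in the state, so the threshold found here does not arise.

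Several of our tools are borrowed. Our measurement applies the integral pretty good measurement of Beigi and Tomamichel [10] to the weights of the exponential mechanism [11]. We quantify disturbance with Pickl's excitation number [12], following Ref. [5], which also proves a linear counterpart of Lemma 4(i). Random blocks and validation on fresh data follow Ref. [3]. Polynomial approximation and moment matching are standard in functional estimation [13, 14] and in learning populations of coins [15]. Our estimator is a truncated form of the Poisson estimator [16]. Ref. [17] studies polynomial approximation of the exponential in absolute error. We need relative error, for which we use the theory of weighted polynomials [18, 19].

### B. Problem Setup and Desiderata

The learner receives $k$ copies of each of the unknown states $\rho_1,\dots,\rho_n$, of arbitrary finite dimension, and may measure them jointly. The model of Ref. [2] is $k=1$. Hypothesis $c\in[m]$ is a known list of projectors $\Pi^{(c)}_1,\dots,\Pi^{(c)}_n$. Its tilted empirical risk is $1-\mu_c$, where
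$$
\mu_c=\mu_c(\gamma)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^n e^{\gamma\operatorname{Tr}[\rho_i\Pi_i^{(c)}]}\Big),\qquad \gamma\neq0 .
$$
As in Ref. [2], the learner outputs a pair $(c^*,\hat\mu)$ and *succeeds* if
$$
|\hat\mu-\max_c\mu_c|<\varepsilon\quad\text{and}\quad|\hat\mu-\mu_{c^*}|<\varepsilon. \tag{1}
$$
The *copy complexity* $K=K(n,m,\gamma,\varepsilon)$ is the least $k\ge1$ such that, for every family of projectors, some algorithm succeeds with probability at least $2/3$ on all states.

Throughout, $g=|\gamma|$ and $\varepsilon,\delta\in(0,1)$. Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

### C. Main Contributions

- **Copy complexity at every tilt.** *How many copies of each state does a given tilt require?* Theorem 11 gives the formal answer.

  **Theorem 1 (Copy complexity of QTERM, informal).** Up to constant factors in $K$ and $\varepsilon$, for $g\le\log(2n)/\varepsilon$,
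  $$
  K\asymp 1+g+\frac{\log(1/\varepsilon)}{\log\big(e+\log(1/\varepsilon)/g\big)}
  +\frac{\log\big(1+e^{g(1-\varepsilon)}/n\big)}{1+g}\cdot\frac{\log(2m)+g\varepsilon}{\varepsilon^2}.
  $$
  For larger $g$, $K\asymp\varepsilon^{-2}\log(2mn)$.

- **Exact learnability threshold.** *Which tilts can be handled with a fixed number of copies and many inputs?* See Theorem 8 and Proposition 9.

  **Theorem 2 (Threshold, informal).** There is a number $\varepsilon_k(g)$ such that, for large $n$, QTERM is solvable with $k$ copies if $\varepsilon>\varepsilon_k(g)$ and unsolvable if $\varepsilon<\varepsilon_k(g)$. We have $\varepsilon_1(g)=g/16+O(g^3)$. For $g\le\min\{1,15\varepsilon\}$, single copies of $O(\varepsilon^{-2}\log\frac2\delta\log\frac{2m}\delta)$ states suffice for failure probability $\delta$.

- **Selection among nonlinear statistics.** *What does incompatibility of the hypotheses cost?* See Theorem 5.

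  **Theorem 3 (Selection, informal).** Let each of $m$ hypotheses specify a local measurement of a product state and a function of its outcomes with small increments and variance proxy $\sigma^2$. One explicit measurement selects a hypothesis with expected regret $O(\sigma\sqrt{\log m})$.

Our lower bounds all use commuting instances. Incompatibility therefore costs only constant factors in QTERM at fixed confidence.

### D. Outline of this Work

Section II fixes the framework. Section III constructs the selection measurement, and Section IV applies it at arbitrary tilt. Section V proves the exact threshold. Section VI proves the matching lower bounds, and Section VII lists open questions. Auxiliary lemmas and pseudocode are in the Appendix.

## II. Theoretical Foundations

### A. Tilted Risk for Projector-Valued Functions

We record the earlier guarantee for comparison only.

**Fact 1 (Theorem 7 in [2]).** For $k=1$ and $0<g<\varepsilon$, condition (1) can be met with probability $1-\delta$ using
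$$
n=O\Big(\frac1{\varepsilon^2}\log\frac1\delta\,\log^2\frac1\varepsilon\,\max\Big\{\frac{(e^g-1)^2}{g^2}\log\Big(\frac m\delta\log\frac1\delta\log^2\frac1\varepsilon\Big),\ \log^2(em)\Big\}\Big).
$$

To treat both signs of $\gamma$ together, let $E_i^{(c)}=I-\Pi_i^{(c)}$ if $\gamma>0$ and $E_i^{(c)}=\Pi_i^{(c)}$ if $\gamma<0$. Put $u_{i,c}=\operatorname{Tr}[\rho_iE_i^{(c)}]$. Then
$$
\mu_c=\ell(Z_c),\qquad Z_c=\frac1n\sum_i e^{-gu_{i,c}},\qquad \ell(z)=\mathbf 1_{\gamma>0}+\gamma^{-1}\log z. \tag{2}
$$

Every array $(u_{i,c})$ in $[0,1]$ is realized by a *classical instance*. Take $\rho_i=\bigotimes_c\operatorname{diag}(1-u_{i,c},u_{i,c})$, and let $E_i^{(c)}$ project qubit $c$ onto $|1\rangle$. Any algorithm on this instance is a randomized function of independent Bernoulli bits. A lower bound for one hypothesis extends to all $m$ by repeating that hypothesis.

### B. Mathematical Framework

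**Definition 1 (Degree, variance and threshold).** Let
$$
\kappa(g,\varepsilon)=\min\{d\in\mathbb Z_{\ge1}:(eg/d)^d\le\varepsilon\},\qquad
v(\alpha)=\frac{\log(1+e^{g(1-\alpha)}/n)}{1+g},
$$
$$
\varepsilon_k(g)=\min_P\max_{u\in[0,1]}\big|u+g^{-1}\log P(u)\big|. \tag{3}
$$
Here $P$ ranges over polynomials of degree at most $k$ that are positive on $[0,1]$. Lemma 13 shows that the minimum is attained.

The root $x>1$ of $x\log x=y$ satisfies $x\asymp1+y/\log(e+y)$. Taking $x=d/(eg)$ gives
$$
\kappa(g,\varepsilon)\asymp1+g+\frac{\log(1/\varepsilon)}{\log(e+\log(1/\varepsilon)/g)} .
$$
Directly from the definitions, $\kappa>eg$, $\kappa(g,\varepsilon/4)\le2\kappa(g,\varepsilon)$, and $v(\alpha)\le1$ for $\alpha\ge0$. We will also use
$$
(1+s)\min\{1,y\}\le2\log(1+ye^s)\qquad(y>0,\ s\ge0). \tag{4}
$$
This follows from concavity and monotonicity in $y$, together with $\log(1+e^s)\ge\log2+s/2$.

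**Definition 2 (Regular score).** For $f:\{0,1\}^N\to\mathbb R$, let $\partial_tf(x)$ be the value of $f$ with $x_t$ set to $1$ minus its value with $x_t$ set to $0$. We call $f$ *$(\sigma,b)$-regular*, with $\sigma,b>0$, if for all $x$,
$$
\max_t|\partial_tf(x)|\le b,\qquad\sum_tx_t\,(\partial_tf(x))^2\le\sigma^2 .
$$
A *$(\sigma,b)$-regular score* on $N$ registers is an observable $F=f(E_1,\dots,E_N)$, where $f$ is $(\sigma,b)$-regular and $E_t$ is a projector on register $t$.

The factor $x_t$ weakens the usual gradient condition. We need it to obtain the correct dependence on $g$.

## III. Quantum Selection among Nonlinear Scores

Fix a product state on $N$ registers and purify it register by register as $\psi=\bigotimes_t\psi_t$. Define
$$
Q_t=I-|\psi_t\rangle\langle\psi_t|,\qquad H=\sum_tQ_t .
$$
Then $H\ge0$ and $H\psi=0$. These operators appear only in the analysis. For a score $F$, write $\bar F=\langle\psi|F|\psi\rangle$.

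**Lemma 4 (Scores and excitations).** Let $F$ be $(\sigma,b)$-regular, let $|\lambda|b\le1$, and let $y$ be any vector. Then:

(i) $|\langle y|(F-\bar F)|y\rangle|\le4\sigma\|y\|\langle y|H|y\rangle^{1/2}+2b\langle y|H|y\rangle$.

(ii) $2\operatorname{Re}\langle y|e^{\lambda F/2}He^{-\lambda F/2}|y\rangle\ge\langle y|H|y\rangle-\lambda^2\sigma^2\|y\|^2$.

(iii) $0\le\log\langle\psi|e^{\lambda(F-\bar F)}|\psi\rangle\le3\lambda^2\sigma^2$.

*Proof.* (i) Extend $f$ multilinearly to $[0,1]^N$ and let $q_t=\langle\psi_t|E_t|\psi_t\rangle$. Then $\bar F=f(q)$, and
$$
f(x)-f(q)=\sum_t(x_t-q_t)a_t(x),\qquad a_t(x)=\int_0^1\partial_tf(q+s(x-q))\,ds .
$$
Each $a_t$ is independent of $x_t$ and bounded by $b$ in absolute value.

For $z\in[0,1]^N$, average the regularity condition over independent bits with means $z_t$. Since $\partial_tf$ does not depend on bit $t$, Jensen's inequality gives $\sum_tz_t(\partial_tf(z))^2\le\sigma^2$. At $z=q+s(x-q)$ we have $z_t\ge sx_t$. Minkowski's inequality therefore gives
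$$
\Big(\sum_tx_ta_t(x)^2\Big)^{1/2}\le\int_0^1\sigma s^{-1/2}\,ds=2\sigma .
$$
Thus $A_t=a_t(E_1,\dots,E_N)$ commutes with $E_t$ and $Q_t$, and $\sum_tE_tA_t^2\le4\sigma^2I$.

Because $(I-Q_t)(E_t-q_t)(I-Q_t)=0$, we have
$$
E_t-q_t=Q_tE_t+E_tQ_t-Q_t(E_t+q_t)Q_t .
$$
Hence $|\langle y|(E_t-q_t)A_t|y\rangle|\le2\|Q_ty\|\,\|E_tA_ty\|+2b\|Q_ty\|^2$. Sum over $t$ and apply Cauchy–Schwarz.

(ii) Fix $t$ and abbreviate $E=E_t$, $E^\perp=I-E$ and $Q=Q_t$. Write $F=F_t+ED_t$, where $F_t$ and $D_t=\partial_tf(E_1,\dots,E_N)$ are commuting operators on the other registers. With $B=\lambda D_t/2$,
$$
e^{\lambda F/2}Qe^{-\lambda F/2}=(E^\perp+e^BE)\,Q\,(E^\perp+e^{-B}E).
$$
The Hermitian part of this operator is $Q+(\cosh B-I)(EQE^\perp+E^\perp QE)$. From $(E+Q)^2\ge0$ we obtain
$$
EQE^\perp+E^\perp QE=EQ+QE-2EQE\ge-Q-3E .
$$
Since $\|B\|\le1/2$, we have $0\le\cosh B-I\le\frac23B^2\le\frac16I$. As $B$ commutes with $E$ and $Q$, the Hermitian part is at least $\frac12Q-\frac12\lambda^2ED_t^2$. Sum over $t$ and use regularity.

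(iii) Take $y=e^{\lambda F/2}\psi$. The left side of (ii) vanishes, so $\langle y|H|y\rangle\le\lambda^2\sigma^2\|y\|^2$. By (i),
$$
\Big|\frac{d}{d\lambda}\log\langle\psi|e^{\lambda(F-\bar F)}|\psi\rangle\Big|\le4|\lambda|\sigma^2+2b\lambda^2\sigma^2\le6|\lambda|\sigma^2 .
$$
Integration from $0$ gives the upper bound. The lower bound is Jensen's inequality. ∎

**Theorem 5 (Selection among regular scores).** Let $F_1,\dots,F_m$ be $(\sigma,b)$-regular scores on the same registers, each with its own projectors. For $0<\lambda\le1/b$, put $W_c=e^{\lambda F_c}$, $S=\sum_cW_c$, and
$$
M_c=\int_0^\infty(S+s)^{-1}W_c(S+s)^{-1}\,ds. \tag{5}
$$
Then $\{M_c\}$ is a POVM. On every product state, its outcome $\hat c$ satisfies
$$
\max_c\bar F_c-\mathbb E\,\bar F_{\hat c}\le\frac{\log m}{\lambda}+6\lambda\sigma^2 .
$$

*Proof.* The operators $M_c$ are positive and sum to $\int_0^\infty S(S+s)^{-2}ds=I$. Let $x_s=(S+s)^{-1}\psi$ and $y_{c,s}=W_c^{1/2}x_s$. Then $\Pr(\hat c=c)=\int_0^\infty\|y_{c,s}\|^2ds$.

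*Step 1: The measurement creates few excitations.* Since $H\psi=0$,
$$
0=\langle\psi|H|x_s\rangle=s\langle x_s|H|x_s\rangle+\sum_c\langle y_{c,s}|W_c^{1/2}HW_c^{-1/2}|y_{c,s}\rangle .
$$
Take real parts, discard the nonnegative first term, and apply Lemma 4(ii). This gives
$$
\sum_c\langle y_{c,s}|H|y_{c,s}\rangle\le\lambda^2\sigma^2\sum_c\|y_{c,s}\|^2 .
$$
By Lemma 4(i), Cauchy–Schwarz over $c$, and $\lambda b\le1$,
$$
\sum_c\langle y_{c,s}|(F_c-\bar F_c)|y_{c,s}\rangle\le6\lambda\sigma^2\sum_c\|y_{c,s}\|^2 .
$$
Integrating over $s$ yields
$$
\int_0^\infty\sum_c\langle y_{c,s}|F_c|y_{c,s}\rangle\,ds\le\mathbb E\,\bar F_{\hat c}+6\lambda\sigma^2. \tag{6}
$$

*Step 2: The selected score is large after the measurement.* The function $x\log x$ is operator convex, and $\log x$ is operator monotone [20, Chapter V]. The first property gives $\sum_cW_c\log W_c\ge S\log(S/m)$. Thus $\lambda$ times the left side of (6) is at least
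$$
\int_0^\infty\langle x_s|S\log(S/m)|x_s\rangle\,ds=\langle\psi|\log S|\psi\rangle-\log m .
$$
The second property gives $\log S\ge\lambda F_c$ for every $c$. Combining these bounds with (6) proves the claim. ∎

## IV. Tilted Empirical Risk Minimization at Every Tilt

We first turn selection into a guarantee of the form (1).

**Proposition 6 (Selection with validation).** Let $R=\lceil\log_2(2/\delta)\rceil$, $L=\log(4Rm/\delta)$ and $r=5\sigma\sqrt L+bL$. Suppose a product state is divided into $2R$ blocks. Suppose that on each block, each hypothesis $c$ has a $(\sigma,b)$-regular score whose mean is within $\tau$ of a number $\theta_c$. Then Algorithm 1 returns $(c^*,\hat\theta)$ such that, with probability at least $1-\delta$,
$$
|\hat\theta-\max_c\theta_c|\le3(\tau+r)\quad\text{and}\quad|\hat\theta-\theta_{c^*}|\le3(\tau+r).
$$

*Proof.* Set $\lambda=\min\{1/b,\sqrt{L/6}/\sigma\}$, so that $L/\lambda+6\lambda\sigma^2\le r$. For $j\le R$, the algorithm applies (5) to block $2j-1$ and obtains $c_j$. It measures the score of $c_j$ on block $2j$ and obtains $\hat\theta_j$. It returns the pair with the largest $\hat\theta_j$.

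By Theorem 5 and Markov's inequality, each $j$ satisfies $\theta_{c_j}\ge\max_c\theta_c-2\tau-2r$ with probability at least $1/2$, independently of the others. Some $j$ therefore does so, except with probability $2^{-R}\le\delta/2$.

By Lemma 4(iii) and the Chernoff bound, $|\hat\theta_j-\theta_{c_j}|\le\tau+r$ for all $j$, except with probability $2Re^{-L}\le\delta/2$. On these two events, both claimed inequalities hold. ∎

**Theorem 7 (QTERM for arbitrary tilt).** For all $n,m\ge1$ and $\gamma\ne0$, condition (1) can be met with probability at least $1-\delta$ using
$$
k=O\Big(\log\frac2\delta\,\Big[\kappa(g,\varepsilon)+v(\varepsilon/8)\,\frac{\log(2m/\delta)+g\varepsilon}{\varepsilon^2}\Big]\Big)
$$
copies of each state.

*Proof.* Put $\alpha=\varepsilon/4$, $d=\kappa(g,\alpha)$ and $v=v(\varepsilon/8)$. Take $R$ and $L$ from Proposition 6. Form $2R$ blocks, each containing
$$
k_0=2d+\big\lceil10^5\,v\,(L+g\varepsilon)/\varepsilon^2\big\rceil
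$$
copies of every state. Each copy is one register.

Fix a block and a hypothesis $c$. Let $X_i$ count the outcomes $1$ when $E_i^{(c)}$ is measured on the copies of $\rho_i$. Define the score through
$$
h(X)=e^{-g}\sum_{j=0}^d\frac{g^j}{j!}\frac{\binom{k_0-X}{j}}{\binom{k_0}{j}},\qquad
T=\sum_{i=1}^nh(X_i)+ne^{-g}(e^{g\alpha}-1),\qquad f=\ell(T/n). \tag{7}
$$
The properties of $h$ used below are proved in Lemma 12.

*Step 1: Regularity.* Let $A=e^{g(1-\alpha)}/n$ and $w_i=h(X_i)/T$. Lemma 12(ii) gives $T\ge1/A$, and hence
$$
\sum_iw_i\le1,\qquad w_i\le\min\{1,Ae^{-gX_i/k_0}\}.
$$
Suppose register $t$ belongs to input $i$ and $x_t=1$. By Lemma 12(iii),
$$
|\partial_tf(x)|=\frac1g\log\Big(1+\frac{h(X_i-1)-h(X_i)}T\Big)\le\frac{2w_i}{k_0}.
$$
Since $\partial_tf$ is independent of $x_t$, we may take $b=2\min\{1,A\}/k_0$. Then $gb\le1$, because $k_0\ge2d>2g$. Inequality (4) with $y=A$ and $s=g\alpha/2$ gives $\min\{1,A\}\le4v/\alpha$. Thus $b\le32v/(k_0\varepsilon)$.

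Exactly $X_i$ registers of input $i$ have $x_t=1$. Therefore
$$
\sum_tx_t(\partial_tf)^2\le\frac4{k_0}\sum_i\frac{X_i}{k_0}w_i^2\le\frac4{k_0}\max_{0\le u\le1}u\min\{1,Ae^{-gu}\}\le\frac{8v}{k_0}=:\sigma^2 .
$$
The last inequality uses $(1+g)u\le1+gu$, inequality (4) with $y=Ae^{-gu}$ and $s=gu$, and $v(\alpha)\le v$.

*Step 2: Bias.* By Lemma 12(i) and $Z_c\ge e^{-g}$,
$$
e^{-g\alpha}Z_c\le\mathbb ET/n\le e^{g\alpha}Z_c .
$$
So $\gamma^{-1}\log\mathbb Ee^{\gamma f}=\ell(\mathbb ET/n)$ is within $\alpha$ of $\mu_c$. By Lemma 4(iii) with $\lambda=\gamma$, the same quantity is within $3g\sigma^2$ of $\mathbb Ef$.

*Step 3: Selection.* Apply Proposition 6 with $\theta_c=\mu_c$ and $\tau=\alpha+3g\sigma^2$. By the choice of $k_0$, the error is at most
$$
\tfrac34\varepsilon+9g\sigma^2+15\sigma\sqrt L+3bL<\varepsilon .
$$
The algorithm uses $2Rk_0$ copies of each state. The stated bound follows from $d\le2\kappa(g,\varepsilon)$ and $L\lesssim\log(2m/\delta)$. ∎

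## V. Exact Learnability Threshold of QTERM

We now fix $k$ and let the number of inputs grow.

**Theorem 8 (Threshold for $k$ copies).** Fix $k\ge1$ and $\gamma\neq0$.

(a) There is a number $\Lambda_k(g)\ge1$, with $\Lambda_1(g)=(e^g-1)/g$, for which the following holds. If $\varepsilon>\varepsilon_k(g)$, then (1) can be met with probability at least $1-\delta$ whenever
$$
n\ge C\,\frac{\Lambda_k(g)^2}{(\varepsilon-\varepsilon_k(g))^2}\log\frac2\delta\,\log\frac{2m}\delta ,
$$
where $C$ is universal.

(b) If $\varepsilon<\varepsilon_k(g)$, then even for $m=1$, every algorithm fails on some instance with probability at least
$$
\frac12-\frac{e^g}{n\,(1-e^{-g(\varepsilon_k(g)-\varepsilon)})^2}.
$$

*Proof.* (a) Let $P$ attain (3). Expanding in the Bernstein basis, write $P(u)=\mathbb E\,a(X)$ for a function $a$ on $\{0,\dots,k\}$, where $X\sim\operatorname{Bin}(k,u)$. Define
$$
\omega=k\max_{1\le X\le k}|a(X)-a(X-1)|,\qquad\Lambda_k(g)=\max\Big\{1,\frac{\omega}{g\min_{[0,1]}P}\Big\}.
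$$
The range of $P$ on $[0,1]$ has length at most $\omega$. Let $\varsigma=\operatorname{sign}\gamma$ and $\theta_c=\frac\varsigma n\sum_iP(u_{i,c})$. By (2) and (3), $|\ell(\varsigma\theta_c)-\mu_c|\le\varepsilon_k(g)$.

Take $R$ and $L$ from Proposition 6 with $\delta/2$ in place of $\delta$. Choose $2R$ uniformly random disjoint blocks of $n_0=\lfloor n/(2R)\rfloor$ inputs. For large $C$ we have $n_0\ge L$. On each block use the score $\frac\varsigma{n_0}\sum_ia(X_i)$, which is $(\omega/\sqrt{n_0},\,\omega/n_0)$-regular.

By Fact 2, every block mean is within $\tau=\omega\sqrt{L/(2n_0)}$ of its $\theta_c$, except with probability $4Rme^{-L}=\delta/2$. Conditional on such a partition, Proposition 6 gives error at most $21\omega\sqrt{L/n_0}$, except with probability $\delta/2$.

Project $\hat\theta$ onto the interval $\varsigma P([0,1])$ and return $\hat\mu=\ell(\varsigma\hat\theta)$. On that interval, $\theta\mapsto\ell(\varsigma\theta)$ is increasing, with Lipschitz constant $1/(g\min P)$. Both errors in (1) are thus at most
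$$
\varepsilon_k(g)+21\Lambda_k(g)\sqrt{L/n_0},
$$
which is less than $\varepsilon$ for large $C$. The value of $\Lambda_1$ follows from the optimal polynomial in Proposition 9(a) below.

(b) Apply Lemma 13(b) to the distributions of Lemma 13(a). Since $e^{-gu}\in[e^{-g},1]$, we may take $V=e^g$. ∎

*Remark.* The obstruction persists if no estimate is requested. Take two hypotheses and assign the two distributions of Lemma 13(a) to them in random order. The data are independent of the order. Every learner therefore has excess risk $2\varepsilon_k(g)-o(1)$ with probability $1/2-o(1)$ as $n\to\infty$.

The threshold has explicit values at both ends of the tilt range. Define
$$
\Phi(\beta)=\tfrac12\big(\sqrt{1-\beta}-\beta\operatorname{artanh}\sqrt{1-\beta}\big)\quad(0<\beta<1),\qquad\Phi(\beta)=0\quad(\beta\ge1).
$$

**Proposition 9 (Values of the threshold).**

(a) With $y=g/(1-e^{-g})$, we have $\varepsilon_1(g)=(y-1-\log y)/(2g)$. This is at most $g/16$ and equals $g/16+O(g^3)$.

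(b) If $2k\le\beta g$, then $\varepsilon_k(g)\ge\Phi(\beta)$.

(c) If $g\to\infty$ and $2k/g\to\beta>0$, then $\varepsilon_k(g)\to\Phi(\beta)$.

*Proof.* (a) Let $P_0(u)=1-(1-e^{-g})u$. The function $gu+\log P_0(u)$ is concave and vanishes at $0$ and $1$. Its maximum is $D=y-1-\log y$, the logarithm of Specht's ratio [21]. The error of $e^{-D/2}P_0$ in (3) therefore alternates between its extreme values $\mp D/(2g)$ at three points. A strictly better linear polynomial would cross $e^{-D/2}P_0$ twice, which is impossible. Hoeffding's lemma for a Bernoulli variable gives $D\le g^2/8$, and Taylor expansion gives $D=g^2/8+O(g^4)$.

(b) Assume $\beta<1$. Substituting $p=1-u$ and rescaling an optimal polynomial, we obtain $\widetilde P$ of degree at most $k$ with
$$
e^{g(p-2\varepsilon_k(g))}\le\widetilde P(p)\le e^{gp}\qquad(0\le p\le1).
$$
The entire function
$$
G(z)=z^k\,\widetilde P\big(\beta(2+z+z^{-1})/4\big)\,e^{-g\beta(1+z)/2}
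$$
has modulus at most $1$ on the unit circle, and hence in the disc. Put $s=\sqrt{1-\beta}$ and evaluate at $z=(1-s)/(1+s)$. The argument of $\widetilde P$ is then $1$, so
$$
\widetilde P(1)\le\exp\big(2k\operatorname{artanh}s+g(1-s)\big).
$$
Comparison with $\widetilde P(1)\ge e^{g(1-2\varepsilon_k(g))}$ proves (b).

(c) First let $\beta<1$. Part (b) and continuity of $\Phi$ give the lower bound. For the upper bound, put $d=\lfloor k/2\rfloor$ and $U=\sum_{j=0}^d\mathcal L_j^2$, where $\mathcal L_j$ are the Laguerre polynomials with $\mathcal L_j(0)=1$. The identity $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$ gives
$$
(e^{-x}U(x))'=-e^{-x}\Big(\sum_{j=0}^d\mathcal L_j(x)\Big)^2\le0 .
$$
On $[0,g]$, the function $e^{-x}U(x)$ thus lies between $e^{-g}\mathcal L_d(g)^2$ and $d+1$. Using a suitable multiple of $U(g(1-u))$ in (3), we get
$$
2g\,\varepsilon_k(g)\le\log(d+1)-\log\big(e^{-g}\mathcal L_d(g)^2\big).
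$$
Write $g=(4d+2)\cosh^2\phi$, so that $\tanh\phi\to\sqrt{1-\beta}$. By Fact 3, the right side equals
$$
(2d+1)(\sinh2\phi-2\phi)+o(g)=2g\,\Phi(\beta)+o(g).
$$
The case $\beta\ge1$ follows because $\varepsilon_k$ is nonincreasing in $k$ and $\Phi(\beta)\to0$ as $\beta\uparrow1$. ∎

In particular, for $g\le\min\{1,15\varepsilon\}$, single copies of
$$
n=O\Big(\frac1{\varepsilon^2}\log\frac2\delta\,\log\frac{2m}\delta\Big) \tag{8}
$$
states suffice. This range contains that of Fact 1, and (8) removes both the factor $\log^2(1/\varepsilon)$ and the term $\log^2m$.

## VI. Optimal Copy Complexity of QTERM

**Lemma 10 (Planted lower bound).** For $\varepsilon\le1/200$ and all $n,m,\gamma$,
$$
K\gtrsim v(8\varepsilon)\,\frac{\log(2m)+\min\{g\varepsilon,\log n\}}{\varepsilon^2}\gtrsim\frac{\log(2m)}{n\varepsilon^2}.
$$

Setting $K=1$ shows that (8) is optimal at fixed confidence.

*Proof.* The second inequality follows from (4) with $y=1/n$. For the first, put
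$$
\Delta=4\varepsilon,\qquad A=\frac{e^{g(1-2\Delta)}}n,\qquad a_0=\frac{\max\{1,\log A\}}{4(1+g)},\qquad a=a_0+\Delta,
$$
$$
j=\big\lceil ne^{-g(1-a-\Delta)}\big\rceil=\big\lceil e^{ga_0}/A\big\rceil .
$$
Then $a+\Delta<1/3$ and $j\le n$. If $A\ge e$, then $j=1$. If $A<e$, then $j\le5/A$. In both cases, $a/j\ge v(8\varepsilon)/20$.

We use classical instances consisting of one null and $M$ alternatives. Each alternative changes the mean of $jK$ observed bits from one of $a,a+\Delta$ to the other, and different alternatives change disjoint sets of bits. The $\chi^2$ divergence for one bit is at most $2\Delta^2/a$. The likelihood ratios of the alternatives are independent under the null. Hence their uniform mixture has $\chi^2$ divergence at most
$$
\big(e^{2jK\Delta^2/a}-1\big)/M
$$
from the null.

If every alternative shifts $\max_c\mu_c$ by at least $2\varepsilon$, a successful learner distinguishes the mixture from the null. Their total variation distance is then at least $1/3$, so the divergence is at least $4/9$. It follows that
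$$
K\ge\frac{a}{2j\Delta^2}\log(1+4M/9)\gtrsim\frac{v(8\varepsilon)\log(1+M)}{\varepsilon^2}. \tag{9}
$$

*Hiding a hypothesis.* Consider two columns $(u_i)_{i\le n}$. Both equal $1$ outside the first $j$ inputs, and on those inputs they equal $a$ and $a+\Delta$, respectively. Since $je^{-g(a+\Delta)}\ge ne^{-g}$, the ratio of their values of $Z$ is at least $(1+e^{g\Delta})/2\ge e^{2g\varepsilon}$. Under the null, all hypotheses have the column with the smaller $\mu$. Under alternative $c$, hypothesis $c$ has the other column. This proves (9) with $M=m$, which suffices if $g\varepsilon<1$.

*Hiding a group of inputs.* Let $g\varepsilon\ge1$ and $M=\min\{n,\lfloor e^{g\varepsilon}\rfloor\}$. Either $j=1$ or $j\le2ne^{-2g/3}$, so $Mj\le n$. Use one hypothesis. Under the null, $M$ disjoint groups of $j$ inputs have $u_i=a+\Delta$, and all other inputs have $u_i=1$. Each alternative lowers one group to $a$. This multiplies $Z$ by at least $e^{g\Delta}/(M+1)\ge e^{2g\varepsilon}$. So (9) applies, with $\log(1+M)\ge\min\{g\varepsilon,\log n\}$.

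Averaging the two bounds proves the lemma. ∎

**Theorem 11 (Copy complexity of QTERM).** Let $n,m\ge1$, $\gamma\ne0$ and $\varepsilon\le1/200$.

(a) If $g\varepsilon\le\log(2n)$, then
$$
\kappa(g,\varepsilon)+v(8\varepsilon)\frac{\log(2m)+g\varepsilon}{\varepsilon^2}\ \lesssim\ K\ \lesssim\ \kappa(g,\varepsilon)+v(\varepsilon/8)\frac{\log(2m)+g\varepsilon}{\varepsilon^2}.
$$

(b) If $g\varepsilon>\log(2n)$, then $K\asymp\varepsilon^{-2}\log(2mn)$.

*Proof.* (a) The upper bound is Theorem 7. Lemma 10 gives the second term of the lower bound, because $\min\{g\varepsilon,\log n\}\ge g\varepsilon-\log2$. It remains to prove $K\gtrsim\kappa(g,\varepsilon)$.

*Step 1: $K\gtrsim g$.* We may assume $g\ge40$. If $n\le e^{g/2}$, then $v(8\varepsilon)\ge1/4$, and the bound just proved gives $K\gtrsim g/\varepsilon$.

Suppose instead that $n>e^{g/2}$ and $K\le g/32$. Proposition 9(b) gives $\varepsilon_K(g/4)\ge\Phi(1/4)>1/4$. Take the distributions of Lemma 13(a) at tilt $g/4$, and rescale them by $u\mapsto u/4$. At tilt $g$, they satisfy the assumptions of Lemma 13(b) with $\eta=1/16$ and $V=e^{g/4}$. Every algorithm then fails on some instance with probability at least
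$$
\frac12-\frac{e^{-g/4}}{(1-e^{-g/20})^2}>\frac13 .
$$
This contradicts the definition of $K$.

*Step 2: Dependence on the accuracy.* Let $s=\max\{K,\lceil g\rceil\}$, so that $s\lesssim K$. Let $B\sim\operatorname{Bin}(s+1,1/2)$. Let $\pi_1$ and $\pi_0$ be the laws of $B/(s+1)$ conditioned on $B$ being even and odd, respectively. Their first $s$ moments agree, because a finite difference of order $s+1$ annihilates polynomials of degree at most $s$. By the binomial theorem,
$$
\frac{\mathbb E_{\pi_1}e^{-gu}}{\mathbb E_{\pi_0}e^{-gu}}=\frac{1+t}{1-t}\ge e^{2t},\qquad t=\tanh^{s+1}\frac g{2s+2}.
$$
Use $\tanh x\ge2x/3$ on $[0,1/2]$ and $3s+3\le6s\le6^s$. These give $1\ge t\ge g\eta$, where $\eta=(g/(36s))^s$.

Suppose $\varepsilon\le\eta/2$. Apply Lemma 13(b) with $V=(e^g-1)^2\le g^2e^{2s}$, noting that $1-e^{-g(\eta-\varepsilon)}\ge g\eta/4$. Since failure probability $1/3$ is achievable, we obtain $n\le96e^{2s}/\eta^2$. Lemma 10 gives $s\gtrsim1/(n\varepsilon^2)$, and hence $\varepsilon\gtrsim\eta e^{-s}/\sqrt s$.

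This last bound is immediate when $\varepsilon>\eta/2$. In all cases, therefore, $\varepsilon\ge(g/(Cs))^s$ for a universal $C\ge1$. For $d=\lceil eCs\rceil$ we get
$$
(eg/d)^d\le(g/(Cs))^s\le\varepsilon .
$$
Thus $\kappa(g,\varepsilon)\le d\lesssim K$.

(b) Here $g>200\log(2n)$, so $v(8\varepsilon)\ge1/2$. Lemma 10 gives the lower bound.

For the upper bound, replace $g$ by $g'=\min\{g,2\log(2n)/\varepsilon\}$, keeping the sign of $\gamma$. At every tilt,
$$
\min_iu_{i,c}\le-g^{-1}\log Z_c\le\min_iu_{i,c}+g^{-1}\log n .
$$
So the replacement changes each $\mu_c$ by less than $\varepsilon/2$. Apply Theorem 7 at accuracy $\varepsilon/2$, using $v\le1$ and $\kappa(g',\varepsilon/2)\lesssim g'+\log(2/\varepsilon)$. ∎

The two sides of (a) agree up to a constant factor whenever $g\varepsilon\le1$ or $n\le e^{g(1-16\varepsilon)}$. Elsewhere they agree after a constant rescaling of $\varepsilon$. Four special cases follow.

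| Tilt | Copies per input, up to a constant factor |
|---|---|
| $g\le1$ | $\kappa(g,\varepsilon)+\dfrac{\log(2m)}{n\varepsilon^2}$ |
| $1\le g\le\min\{\log n,1/\varepsilon\}$ | $\kappa(g,\varepsilon)+\dfrac{e^g\log(2m)}{g\,n\varepsilon^2}$ |
| $2\log(2n)\le g\le\log(2n)/\varepsilon$ | $\dfrac g\varepsilon+\dfrac{\log(2m)}{\varepsilon^2}$ |
| $g>\log(2n)/\varepsilon$ | $\dfrac{\log(2mn)}{\varepsilon^2}$ |

## VII. Concluding Thoughts and Open Directions

Tilting has two costs. Each state must be repeated often enough to approximate an exponential by a polynomial, and additional inputs cannot replace these repetitions. The remaining cost is statistical, and it has the same order for commuting and noncommuting hypotheses.

Several questions remain. Our optimality statements hold at fixed confidence, and we have not shown that the extra factor $\log(2/\delta)$ is necessary. Theorem 8 leaves the boundary case $\varepsilon=\varepsilon_k(g)$ undecided. Our bounds are worst-case over the dimension, and small dimensions may allow fewer copies. Finally, the measurement (5) is explicit, but we make no claim that it can be implemented efficiently.

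## Appendix

### A. Lemmas and Propositions

**Fact 2 (Sampling without replacement [22]).** Draw $n_0$ values without replacement from a finite population contained in an interval of length $\omega$. Their mean differs from the population mean by more than $\tau$ with probability at most $2e^{-2n_0\tau^2/\omega^2}$.

**Fact 3 (Plancherel–Rotach asymptotics [19, Theorem 8.22.8]).** Let $x=(4d+2)\cosh^2\phi$. As $d\to\infty$, uniformly for $\phi$ in compact subsets of $(0,\infty)$,
$$
\log|e^{-x/2}\mathcal L_d(x)|=(d+\tfrac12)(2\phi-\sinh2\phi)+o(d).
$$

**Lemma 12 (Truncated Poisson estimator).** Let $0<\alpha<1$, $d=\kappa(g,\alpha)$ and $k_0\ge2d$. The function $h$ in (7) satisfies:

(i) $e^{-g\alpha}e^{-gu}\le\mathbb Eh(X)\le e^{-gu}$ for $X\sim\operatorname{Bin}(k_0,u)$.

(ii) $e^{-g}\le h(X)\le e^{-gX/k_0}$ for $0\le X\le k_0$.

(iii) $0\le h(X-1)-h(X)\le(2g/k_0)\,h(X)$ for $1\le X\le k_0$.

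*Proof.* (i) The ratio $\binom{k_0-X}j/\binom{k_0}j$ has mean $(1-u)^j$. Thus
$$
\mathbb Eh(X)=e^{-gu}\Pr[\operatorname{Poi}(g(1-u))\le d].
$$
By Markov's inequality for a factorial moment, and since $d>g$, the complementary probability is at most
$$
\frac{g^{d+1}}{(d+1)!}\le\frac g{d+1}\Big(\frac{eg}d\Big)^d\le\frac{g\alpha}{1+g\alpha}\le1-e^{-g\alpha}.
$$

(ii) The term $j=0$ equals $e^{-g}$. Each binomial ratio lies between $0$ and $(1-X/k_0)^j$.

(iii) Pascal's identity gives
$$
h(X-1)-h(X)=e^{-g}\sum_{j=1}^d\frac g{k_0-j+1}\cdot\frac{g^{j-1}}{(j-1)!}\frac{\binom{k_0-X}{j-1}}{\binom{k_0}{j-1}} .
$$
The claim follows because $k_0-j+1\ge k_0/2$. ∎

**Lemma 13 (Moment matching).**

(a) The minimum in (3) is attained. There are distributions $\pi_0,\pi_1$ on $[0,1]$ with the same first $k$ moments and
$$
\mathbb E_{\pi_1}e^{-gu}/\mathbb E_{\pi_0}e^{-gu}=e^{2g\varepsilon_k(g)} .
$$

(b) Let $\pi_0,\pi_1$ be any distributions on $[0,1]$ with the same first $k$ moments, for which this ratio is at least $e^{2g\eta}$ with $\eta>\varepsilon$. Suppose that $\operatorname{Var}(e^{-gu})\le V(\mathbb Ee^{-gu})^2$ under both. Then every algorithm using $k$ copies per input fails on some instance with probability at least $1/2-\xi$, where
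$$
\xi=\frac V{n\,(1-e^{-g(\eta-\varepsilon)})^2}.
$$

*Proof.* (a) Let $t$ be the distance in $C[0,1]$ from the constant $1$ to the subspace $\{e^{gu}P(u):\deg P\le k\}$. This distance is attained, and $0<t<1$.

For a positive $P$, let $\varrho$ be the ratio of the maximum of $e^{gu}P(u)$ to its minimum. The best multiple of $P$ has error $(\varrho-1)/(\varrho+1)$ in the distance problem and $(\log\varrho)/(2g)$ in (3). So (3) is attained, and $e^{2g\varepsilon_k(g)}=(1+t)/(1-t)$.

By the Hahn–Banach and Riesz theorems, some signed measure $\zeta$ of total variation $1$ annihilates the subspace and has total mass $t$. Its positive and negative parts $\zeta_\pm$ have masses $(1\pm t)/2$. The measures $e^{gu}\zeta_+$ and $e^{gu}\zeta_-$ have equal moments of orders $0,\dots,k$. Normalizing them gives $\pi_1$ and $\pi_0$.

(b) Use a classical instance with one hypothesis, drawing the $u_i$ independently from $\pi_0$ or from $\pi_1$. The probability of any string of $k$ bits is a polynomial in $u_i$ of degree at most $k$. Hence $\hat\mu$ has the same law in both cases.

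By Chebyshev's inequality, under $\pi_j$ the value $\mu$ is within $\eta-\varepsilon$ of $\ell(\mathbb E_{\pi_j}e^{-gu})$, except with probability $\xi$. On that event, success places $\hat\mu$ in the open interval of radius $\eta$ about this point. The two intervals are disjoint, so one of them has probability at most $1/2$. Under the corresponding distribution, the average success probability is at most $1/2+\xi$. ∎

### B. Pseudocode of Algorithms

**Algorithm 1: Selection with validation**

*Input:* $2R$ blocks, a $(\sigma,b)$-regular score for each block and hypothesis, and $L$ as in Proposition 6.

1. Set $\lambda=\min\{1/b,\sqrt{L/6}/\sigma\}$.
2. For $j=1,\dots,R$:
   - Apply the POVM (5) to block $2j-1$ and record the outcome $c_j$.
   - Measure the score of $c_j$ on block $2j$ and record the outcome $\hat\theta_j$.
3. Return the pair $(c_j,\hat\theta_j)$ with the largest $\hat\theta_j$.
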